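# Tight Deployment Lower Bounds for Efficient Model-Based RL with an Exploration Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** No-regret model-based reinforcement learning repeatedly fits a model, plans in it, and deploys the plan in the real system. When an exploration policy covers a good policy, these deployments are statistically unnecessary, because its logs already suffice. We prove that they are computationally necessary, and we determine how many are needed. Our lower bounds assume the hardness of quadratic residuosity. They hold with deterministic dynamics, three actions, constant coverage, a realizable model class, and exact polynomial-time model fitting and planning. If the class has an efficient online learner with mistake bound $d$, then DAgger succeeds in $d$ rounds, and in the worst case no polynomial-time algorithm succeeds in $d-1$. If policy improvement is also efficient, the worst-case number of rounds is $\Theta(H/\log K)$, for horizon $H$ and a sufficiently large polynomial number $K$ of episodes per round.

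**Keywords:** Model-based RL, System Identification, Deployment Complexity, Computational Lower Bounds

## 1 Introduction

Model-based reinforcement learning (MBRL) reduces control to two subproblems, fitting a dynamics model and planning in it. Ross and Bagnell (2012) showed that solving each once can fail, because the planner exploits model errors away from the data. Their remedy, DAgger for system identification, deploys the planned policy, mixes its data with exploration data, and refits. Song, Yuan, Sun and Kitani (2022) extended this method to a stream of drivers using a navigation system. They require only that a fixed exploration policy cover a good policy.

However, every round of this method tries an unfinished policy on a person, and its mistakes are collisions. It is natural to want most of these rounds replaced by logs of the existing system, or merged into a few large trials. No statistical argument rules this out: pessimistic planning competes with every covered policy using the logs alone (Uehara and Sun, 2022). Pessimistic planning is not known to reduce to fitting and planning, though. The question is therefore whether an *efficient* algorithm can avoid the deployments.

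In this work we show that it cannot. The worst-case number of rounds is as follows.

| Resources of the learner | Rounds | Result |
|---|---|---|
| Polynomial time; fitting, planning, online learning with mistake bound $d$ | exactly $d$ | Theorem 3 |
| Polynomial time; fitting, planning, policy improvement | $\Theta(H/\log K)$ | Theorems 1 and 2 |
| Unlimited time | $0$ | Proposition 4 |

The reason behind Theorem 1 is that coverage can be computationally invisible. A learner may hold a model that is exact on the logs, and may know every optimal policy of that model, yet be unable to tell which of these policies is covered.

Our contributions are: 1) lower bounds on the deployments needed by any efficient learner that has a covering exploration policy; 2) a strict hierarchy, in which each extra round solves new problems and DAgger is optimal to the last round; 3) a construction that makes a single Markov exploration policy cover a long combination lock with a constant coefficient. The upper bounds adapt known algorithms, and we include them to establish tightness.

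## 2 Related Works

### 2.1 RL with an Exploration Policy

Exploration distributions enter RL theory through CPI (Kakade and Langford, 2002) and PSDP (Bagnell et al., 2003). Ross and Bagnell (2012) and Song et al. (2022) give model-based guarantees. The negative example of Ross and Bagnell concerns one batch algorithm, whereas our bounds cover all efficient algorithms. Song et al. (2023) and Vemula et al. (2023) combine exploration data with interaction to obtain efficient methods.

The lower bounds we know in this area are statistical. They concern offline value-based learning (Foster et al., 2022; Jia et al., 2024), policy learning with resets (Krishnamurthy et al., 2025; Li, 2026), value-based imitation (Viano et al., 2026), and the number of deployments *without* coverage (Huang et al., 2022). By Proposition 4, no statistical bound on rounds exists in our setting. Like us, Jia et al. enlarge an MDP so that a policy generates the desired data. Our Algorithm 2 is a model-based form of PSDP that processes several steps at once, as does the BlockPSDP of Li (2026).

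### 2.2 Computational Barriers in RL

The closest work is by Golowich, Moitra and Rohatgi (2024) and Rohatgi and Foster (2025), who cryptographically separate exploration from supervised learning. We borrow from Golowich et al. the idea of encrypting a latent state. Their problems remain hard under unlimited interaction. In ours, exploration is supplied, the full dynamics are efficiently learnable, and the problem becomes easy after a specific number of rounds. Our second construction uses labels that reveal the next element of a one-way chain, an idea used by Blum (1994) to separate learning models. We know of no earlier computational lower bound on the number of deployments under coverage.

## 3 Preliminaries

An MDP has finite states $\mathcal S$, actions $\mathcal A$, dynamics $P$, horizon $H$, cost $C(s,a)\in[0,1]$ and initial distribution $\mu$. Write $J_P(\pi)=\mathbb E\sum_{h=0}^{H-1}C(s_h,a_h)$. For the true dynamics $P^\star$, write $J=J_{P^\star}$ and $J^\star=\min_\pi J(\pi)$.

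Let $d_h^\pi$ be the law of $(s_h,a_h)$ under $\pi$ and $P^\star$. Given a Markov exploration policy $\pi^e$, put $\nu_h=d_h^{\pi^e}$ and define the coverage coefficient
$$c^\pi=\max_{h,s,a}\frac{d_h^\pi(s,a)}{\nu_h(s,a)}.$$
This is at least the time-averaged coefficient of Song et al. (2022). We write $\nu_h^P$ for the law of $s_h$ when $\pi^e$ runs in a model $P$.

A *problem* of size $\lambda$ publicly specifies $\mathcal S,\mathcal A,H,C,\pi^e$, a sampler for $\mu$, and a finite class $\mathcal P\ni P^\star$. The class is given by a program that simulates a model from its parameter string. The horizon, the number of actions, all description lengths and all running times are polynomial in $\lambda$. We write negl for a function that is $\lambda^{-\omega(1)}$.

**Definition (learner).** A *$(T,K)$-learner* receives the problem and may draw up to $K$ trajectories of $\pi^e$, called *logs*, at any time. In each of $T$ *rounds* it submits up to $K$ policies. Each is run for one independent episode in $P^\star$, and then all trajectories are returned. Finally the learner outputs a policy $\hat\pi$. Policies are arbitrary randomized, history-dependent circuits. The learner is *efficient* if it runs in time polynomial in $\lambda$, possibly with polynomial advice.

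A policy can follow $\pi^e$ up to any step and then switch, so this model includes resets to the exploration distribution.

## 4 Roads with Hidden Coverage

### 4.1 The Road

A *road* of length $L$ has horizon $H=20L$ and actions $\{0,1,\downarrow\}$. Its locations are the positions $0,\dots,L$, countdown locations for waiting, and two absorbing locations, *goal* and *crash*. A crash state may carry a message. The cost is $0$ at the goal and $1$ elsewhere.

At position $y$ the state contains a label $u$ and a stack of $y$ entries.

- Action $\downarrow$ pops an entry and moves to $y-1$. It does nothing at $y=0$.
- For $y<L$, action $a\in\{0,1\}$ pushes an entry that depends on $a$ and moves to $y+1$.
- At $y=L$, actions $0$ and $1$ *exit*. An exit rule maps the label and stack to the goal or to a crash state, and both are then erased.

Models in a class will differ only in their exit rules. If pushes use random coins, the initial state holds a tape with coins for all $H$ steps, and one cell is deleted per step. An empty tape supplies a fixed value. The dynamics are thus deterministic.

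Each road comes with a distribution of *solved instances* $(u,e_1,\dots,e_L)$, which the true exit rule sends to the goal. The initial distribution draws one and chooses between two starts with equal probability.

- *Bottom start:* keep only $u$, and enter position $0$ at a time uniform on $\{8L,\dots,9L-1\}$.
- *Top start:* keep the whole instance, and enter position $L$ at a time uniform on $\{0,\dots,10L-1\}$.

The state does not record the start once waiting ends. Everywhere, $\pi^e$ plays $\downarrow$ with probability $3/4$ and each other action with probability $1/8$.

A *solver* is a deterministic Markov policy $\pi^\circ$ that ignores the tape, never pops, and from a bottom start builds a label and stack distributed as a solved instance. Although $\pi^e$ almost never climbs the road, it covers the solver. From top starts it takes solved instances apart, and so visits the solver's states in reverse order.

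### 4.2 The Residue Road

A *Blum integer* $N$ is a product of two distinct primes congruent to $3$ modulo $4$. Modulo $N$, the element $-1$ is a nonsquare, and the units of Jacobi symbol $1$ are exactly the squares and their negatives. Given the factorization, squares are easy to recognize. The following construction uses the encryption scheme of Goldwasser and Micali (1984).

For each $i\le L$, independently draw a $\lambda$-bit Blum integer $N_i$, a uniform bit $z_i$, and a uniform square unit $q_i$. Publish $N_i$ and $v_i=(-1)^{z_i}q_i \bmod N_i$. As entry $i$, action $a$ pushes
$$(-1)^a v_i\,r^2 \bmod N_i,\qquad r\text{ a uniform unit}.$$
This is a uniform square if $a=z_i$ and a nonsquare otherwise. A solved instance consists of independent uniform squares and has no label. The solver plays $z_1,\dots,z_L$ and exits.

The class is $\{P_0,\dots,P_L\}$, and $P^\star=P_L$. At exit, $P_j$ inspects the top $j$ entries. If all are squares, it moves to the goal. Otherwise it crashes, and the message lists the factorizations of $N_i,\dots,N_L$, where $i$ is the highest nonsquare entry. The parameter of $P_j$ is the list of the top $j$ factorizations.

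### 4.3 The Password Road

For a $\lambda$-bit Blum integer $N$, let $X$ be the set of integers in $[1,N/2)$ with Jacobi symbol $1$. Let $f(x)$ be whichever of $\pm x^2 \bmod N$ is smaller. Then $f$ permutes $X$, it is easy to invert given the factorization, and inverting it on a uniform input is as hard as factoring (Rabin, 1979; Blum, Blum and Shub, 1986).

Fix $1\le d<2^\lambda$. Draw $\sigma_1$ uniformly from $X$ and publish $N$ and $\sigma_1$. Define $\sigma_{i+1}=f^{-1}(\sigma_i)$ for $i<d$, and let $\sigma_{d+1}$ be the factorization. Each $\sigma_i$ can be publicly verified and efficiently determines all earlier ones.

Set $L=3\lambda$. Action $a$ pushes the bit $a$, and a full stack is read as three $\lambda$-bit integers $(x,i,\sigma)$. The stack *holds password $i$* if $1\le i\le d$ and $\sigma=\sigma_i$. A solved instance has label $u=f(x)$ and stack $(x,0,0)$, for uniform $x\in X$. The solver spells out $(f^{-1}(u),0,0)$ and exits.

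The class is $\{P_0,\dots,P_d\}$, and $P^\star=P_d$. The parameter of $P_j$ is $(j,\sigma_{j+1})$. Its exit rule is:

1. If $i=0$, $x\in X$ and $f(x)=u$, go to the goal.
2. If the stack holds password $i\le j$, crash with message $(i+1,\sigma_{i+1})$.
3. If the stack holds password $j+1$, go to the goal.
4. Otherwise crash with no message.

Rule 3 is a false shortcut, and it is absent from $P_d$. On both roads, an invalid parameter string denotes $P_0$.

## 5 Analysis

We first state the hardness assumption.

**Assumption 1 (Quadratic Residuosity).** For a random $\lambda$-bit Blum integer $N$, polynomial-size circuits given $N$ have negligible advantage in distinguishing a uniform square unit from a uniform unit of Jacobi symbol $1$.

This implies that factoring, and hence inverting $f$, is hard. The remaining assumptions describe what an algorithm may rely on. For our hard problems we *prove* them.

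**Assumption 2 (Optimal Control).** Given the parameter of $P\in\mathcal P$, a polynomial-time routine returns a policy that is optimal in $P$ from every state.

**Assumption 3 (Model Fitting).** Given any set of transitions, a polynomial-time routine returns a maximum-likelihood model in $\mathcal P$.

**Assumption 4 (No-regret Learner).** The models are deterministic. A polynomial-time deterministic online learner maintains a model in $\mathcal P$ and mispredicts at most $d$ transitions in any sequence of true transitions.

**Assumption 5 (Policy Improvement).** For each $\eta\in(0,1)$ there is a class $\Pi_\eta$ of rules $\mathcal S\to\mathcal A$ with circuits of size $\mathrm{poly}(\lambda,1/\eta)$. Given $P\in\mathcal P$, a step $h$, and $\pi_{h+1},\dots,\pi_{H-1}\in\Pi_\eta$, a $\mathrm{poly}(\lambda,1/\eta)$-time routine returns $\pi_h\in\Pi_\eta$ with
$$\mathbb E_{s\sim\nu_h^P}\Big[Q_h^{P,\pi}(s,\pi_h(s))-\min_aQ_h^{P,\pi}(s,a)\Big]\le\eta .$$
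Here $Q_h^{P,\pi}$ is the cost-to-go in $P$ when the given rules are used after step $h$.

Call a problem *benign* if it has three actions and deterministic dynamics, satisfies Assumptions 2 and 3, and has an optimal policy $\pi^\circ$ of polynomial size with $c^{\pi^\circ}\le352$. Expectations below include the draw of the problem.

Our first result uses the residue road. A crash exposes only the last wrong action and those after it. To learn about earlier positions, the learner must first guess all later ones, and $K$ parallel guesses gain about $\log_2K$ positions.

**Theorem 1.** *Under Assumption 1, for every polynomial $L(\lambda)$ there is a distribution over benign problems with $H=20L$ that satisfy Assumption 4 with $d=L$ and Assumption 5, on which every efficient $(T,K)$-learner has*
$$\mathbb E\big[J(\hat\pi)-J^\star\big]\ \ge\ \frac H4\Big(1-(T+2)K\,2^{-\lfloor L/(T+2)\rfloor}-\mathrm{negl}\Big).$$
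*In particular, if $T+2\le H/(20\log_2(HK))$, the expected excess cost is at least $H/8$ for large $\lambda$.*

Since total costs lie in $[0,H]$, this is a constant fraction of the whole range. The dependence on $H$ and $K$ is tight.

**Theorem 2.** *Consider any problem satisfying Assumptions 3 and 5. Let $w\in\{1,\dots,H\}$, $c\ge1$ and $\epsilon,\beta\in(0,1)$, and put*
$$n=\Big\lceil 128\,c^2H^4|\mathcal A|^{2w+2}\epsilon^{-2}\ln\big(H|\mathcal P|/\beta\big)\Big\rceil .$$
*Algorithm 2 uses $\lceil H/w\rceil$ rounds of at most $wn$ episodes and runs in time $\mathrm{poly}(\lambda,n)$. With probability at least $1-\beta$, it has $J(\hat\pi)\le J(\pi')+\epsilon$ for every $\pi'$ with $c^{\pi'}\le c$.*

Once $K$ exceeds a fixed polynomial in the other parameters, this gives $T=O(1+H\log|\mathcal A|/\log K)$.

The reductions of Ross and Bagnell (2012) and Song et al. (2022) do not use Assumption 5. Without it, the horizon no longer limits the number of rounds, and the online learner's mistake bound is the exact answer.

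**Theorem 3.**

*(a) Under Assumptions 2 and 4, DAgger (Algorithm 1) uses at most $d$ rounds, each with $n=\lceil 2cH^2\epsilon^{-1}\ln(2d/\beta)\rceil$ episodes and $n$ logs. With probability at least $1-\beta$, it has $J(\hat\pi)\le J(\pi')+\epsilon$ for every $\pi'$ with $c^{\pi'}\le c$.*

*(b) Under Assumption 1, for every polynomial $d(\lambda)\ge1$ there is a distribution over benign problems with $H=60\lambda$ that satisfy Assumption 4, on which every efficient learner with $T\le d-1$ has*
$$\mathbb E\big[J(\hat\pi)-J^\star\big]\ge(1-\mathrm{negl})\,H/4 .$$

Both lower bounds are purely computational. The following is a version of the result of Uehara and Sun (2022).

**Proposition 4.** *On every problem, a learner with unlimited time, $K$ logs and no rounds achieves, with probability at least $1-\beta$ and for all $\pi'$,*
$$J(\hat\pi)-J(\pi')\le4H^2\sqrt{2c^{\pi'}\ln(|\mathcal P|/\beta)/K}.$$

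We now return to a stream of users. In the protocol of Song et al. (2022), user $t$ supplies a trajectory of $\pi^e$ and receives a policy $\hat\pi^{(t)}$. The user then supplies rollouts of $\hat\pi^{(t)}$ and $\pi^e$. Let every user have dynamics $P^\star$, so that no adaptation is needed and their two error terms, $\epsilon_{\rm oc}$ and $\epsilon_{\rm model}$, vanish. Their regret is then $R(T)=\frac1T\sum_{t\le T}J(\hat\pi^{(t)})-J^\star$. Since $\hat\pi^{(t)}$ is the output of a learner with $t-1$ rounds, we obtain the following.

**Corollary 5.** *Under Assumption 1, for large $\lambda$, every polynomial-time algorithm in this protocol has $\mathbb E\,R(T)\ge H/8$*

- *for all $T\le d$, on the problems of Theorem 3(b);*
- *for all $T\le H/(20\log_2(HK))-1$, on the problems of Theorem 1, where $K$ bounds both the total number of logs and the rollouts per user.*

*This holds even with a polynomial-size offline dataset of logs.*

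All proofs are in Appendix A.

## 6 Summary

We determined the worst-case number of deployments that efficient MBRL needs when it has a covering exploration policy. Accurate fitting and exact planning do not remove the need for on-policy data, and large batches do not replace sequential trials. The lower bounds rest on a standard cryptographic assumption, and the hard classes are not convex. They therefore leave room for faster methods on special classes such as linear systems, but any such method must use more than Assumptions 2–5.

## Appendix A. Proofs

We begin with the two properties shared by all roads.

**Lemma 6 (Coverage and gap).** *A solver $\pi^\circ$ is optimal and has $c^{\pi^\circ}\le352$. If a policy $\pi$ reaches the goal from a bottom start with probability $p$, then $J(\pi)-J^\star\ge(1-p)H/4$.*

*Proof.* In every run the solver reaches the goal at the earliest possible time, so it is optimal. From a bottom start it pays at most $10L$, while a run that misses the goal pays $20L$. Bottom starts have probability $1/2$, which gives the gap.

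For coverage, note that $\pi^e$ gives each action probability at least $1/8$. It therefore suffices to bound the ratio of state probabilities by $44$. Both policies ignore the tape, so its unused part is uniform and independent of the rest of the state, and we omit it. Waiting states have ratio $1$.

*Positions.* Let $\kappa_y$ be the law of the prefix $(u,e_1,\dots,e_y)$ of a solved instance. At time $h$, the solver's measure on states at position $y$ is at most
$$\Big(\frac{\mathbf 1\{8L\le h<10L\}}{2L}+\frac{\mathbf 1\{y=L,\ h<10L\}}{20L}\Big)\kappa_y. \tag{1}$$
The second term comes from top starts that have just entered the road, and it is also present under $\pi^e$. So only the times $8L\le h<10L$ need attention.

From a top start, until it exits or reaches $0$, the policy $\pi^e$ follows a random walk from $L$ that steps down with probability $3/4$. Consider this walk on all of $\mathbb Z$. With probability $\frac34\cdot\frac23=\frac12$, it steps down and never returns to $L$. Its expected time to reach $0$ is $2L$, so by Markov's inequality it takes more than $8L$ steps with probability at most $1/4$. Hence, with probability at least $1/4$, it reaches $0$ within $8L$ steps without exiting.

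On this event it first visits $y$ after some number $\tau_y\le8L$ of steps, and the stack then consists of the original entries $e_1,\dots,e_y$. The walk, the solved instance and the entry time are independent. For $8L\le h<10L$, the entry time equals $h-\tau_y$ with probability $1/(10L)$. The measure under $\pi^e$ is therefore at least
$$\frac12\cdot\frac14\cdot\frac1{10L}\,\kappa_y=\frac{\kappa_y}{80L}.$$
Comparing with (1) gives a ratio of at most $44$.

*Absorbing states.* The solver never crashes. For $h\le8L$, only top starts have reached the goal, and $\pi^e$ exits immediately with probability $1/4$, so the ratio is at most $4$. For $h>8L$, the policy $\pi^e$ is at the goal with probability at least $\frac12\cdot\frac8{10}\cdot\frac14=\frac1{10}$. ∎

Next we verify that the subroutines are efficient.

**Lemma 7 (Planning and learning).** *Both roads satisfy Assumptions 2–4. The mistake bounds are $L$ for the residue road and $d$ for the password road.*

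*Proof.* *Planning.* An optimal policy reaches the goal as early as possible. It pops to the longest prefix of the stack that can be extended to an accepted stack, completes that prefix, and exits.

On the residue road, the parameter of $P_j$ identifies the inspected nonsquares and the bits $z_i$ at inspected positions. This is all the policy needs.

On the password road with $j<d$, every prefix of length at most $\lambda$ extends to a stack holding password $j+1$. A longer prefix contains all of $x$, so extendability under rules 1 and 3 can be tested directly. For $j=d$, the factorization gives $f^{-1}(u)$.

*Fitting.* For deterministic models, it suffices to minimize the number of mispredicted transitions. Let $j^*\ge0$ be the largest index such that a valid parameter of $P_{j^*}$ can be read from the data, either in a crash message or as a password held at exit. The parameter of $P_0$ is public.

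Let $j>j^*$. On any input in the data where $P_j$ and $P_{j^*}$ differ, $P_j$ outputs a message containing the parameter of a model with index above $j^*$. No such message occurs in the data. Thus $P_j$ makes every error that $P_{j^*}$ makes. We can compute the parameters of $P_0,\dots,P_{j^*}$ and return the best of these models.

*Online learning.* Start from $P_0$. Whenever the current model $P_j$ differs from $P^\star$ on an input, the true next state contains the parameter of a model with a larger index. Switch to that model. The index increases with every mistake. ∎

**Lemma 8 (Policy improvement).** *The residue road satisfies Assumption 5.*

*Proof.* Put $b=\lceil\log_3(H^2/\eta)\rceil$. Call entry $i$ *$j$-marked* if $i>L-j$ and the entry is a nonsquare. A rule in $\Pi_\eta$ consists of the parameter of some $P_j$ and a table. The table maps the location, together with the $j$-marks of the top $b$ entries of the current stack, to an action. It has $O(H2^b)=\mathrm{poly}(H,1/\eta)$ rows.

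Given a model and later rules, let $j$ be the largest index among their parameters. Define the *abstract state* as the location together with the $j$-marks of all entries. The abstract state determines the cost and the action of each given rule. Together with an action it determines the next abstract state, because a push at $i>L-j$ is marked exactly when the action differs from the known bit $z_i$. So $Q_h^{P,\pi}$ depends on the state only through the abstract state, and one rollout computes it.

For each row of the new table, choose the best action for the abstract state whose deeper entries are all unmarked. This rule is greedy unless a marked entry lies below the top $b$.

Original entries are squares. So such an entry was pushed at one of at most $H$ earlier steps, and the walk then rose by $b$ without popping it. Under $\pi^e$ this has probability at most $H3^{-b}$. The expected loss is at most $H^23^{-b}\le\eta$. ∎

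By Lemmas 6 and 7, both roads are benign. For the lower bounds, we divide the experiment into *stages*.

- Stage $0$ draws all $K$ logs in advance, which does not change their law.
- Stages $1,\dots,T$ are the rounds.
- Stage $T+1$ is one test episode of $\hat\pi$ from a bottom start.

By Lemma 6, it suffices to bound the probability $p$ that the test episode reaches the goal. Since Assumption 1 is stated for circuits, the negligible bounds below are uniform over the stages.

**Proof of Theorem 1.** Let $g=\lfloor L/(T+2)\rfloor$. The claim is trivial if $g=0$. For $t=0,\dots,T+1$, put $\ell_t=L-(t+1)g$ and $I_t=\{\ell_t+1,\dots,\ell_t+g\}$.

Call an episode of stage $t$ *deep* if it visits a position at most $\ell_t$ and later exits. At that exit, every entry in $I_t$ was pushed by an action of the episode. These $g$ actions form the episode's *guess*. A *hit* is a deep episode whose guess equals $z_{I_t}$. The test episode can reach the goal only if it is a hit.

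*Step 1: without a hit, an episode of stage $t$ is the same in $P_L$ and in $P_{(t+1)g}$.* Only the exit can differ. If the episode exits and is not deep, entries $1,\dots,\ell_t$ are the original squares of a top start, so inspecting them changes nothing. If it is deep with a wrong guess, some entry in $I_t$ is a nonsquare. The highest nonsquare then lies among the top $(t+1)g$ entries, and both models give the same message.

Consider the modified experiment that runs each stage $t$ in $P_{(t+1)g}$. Under shared randomness it agrees with the real experiment until the first hit. Therefore
$$p\le\sum_{t=0}^{T+1}\Pr\nolimits_{\rm mod}[\text{stage } t \text{ has a hit}]. \tag{2}$$

*Step 2: each term of (2) is at most $K2^{-g}+\mathrm{negl}$.* In the modified experiment, the stages before $t$ use only the top $tg$ factorizations. Running stage $t$ up to its exits uses no further secret. Thus the guesses of stage $t$ are computed in polynomial time from the public data and the factorizations at positions above $I_t$.

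Now replace $q_i$, for each $i\in I_t$, by a uniform unit of Jacobi symbol $1$. A distinguisher given $(N_i,q_i)_{i\in I_t}$ can draw $z$ and all other moduli itself, compute the guesses, and test for a hit. By Assumption 1 and a hybrid argument over $I_t$, the replacement changes the probability of a hit negligibly.

After the replacement, $v_i=(-1)^{z_i}q_i$ is independent of $z_i$ for $i\in I_t$. The guesses are then independent of the uniform string $z_{I_t}$. There are at most $K$ of them, which proves the claim.

Combining (2) with Lemma 6 gives the first statement. For the second, if $T+2\le L/\log_2(HK)$, then $2^g\ge HK/2$ and $T+2\le L$. Hence $(T+2)K2^{-g}\le2L/H=1/10$. ∎

**Proof of Theorem 3(b).** Use the password road, and let $T\le d-1$. For $t\le T$, call an episode of stage $t$ a *hit* if it exits holding a password $i>t$. Modify the experiment so that a hit leads to a crash with no message. The two experiments agree until the first hit. In the modified one, stages $0,\dots,t$ can be simulated efficiently from $N$ and $\sigma_{t+1}$. Since $t+1\le d$, this element is uniform on $X$.

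In stage $0$, given $N$, the stacks at exit are independent of the passwords, and each password is uniform on $X$. A hit has probability at most $K/|X|$, which is negligible.

For $1\le t\le T$, the stacks at exit in stage $t$ are computed efficiently from $N$ and $\sigma_t$. A hit supplies $\sigma_i$ with $t<i\le d$, and hence
$$f^{\,i-t-1}(\sigma_i)=\sigma_{t+1}=f^{-1}(\sigma_t).$$
This inverts $f$ on a uniform input, so it has negligible probability.

Finally, in $P_d$ the test episode reaches the goal only by producing $f^{-1}(u)$ for its fresh uniform label $u$. An inverter given $(N,u)$ can draw $\sigma_{T+1}$ itself, simulate the modified experiment, and run $\hat\pi$ on the label $u$. So this event also has negligible probability.

A union bound gives $p=\mathrm{negl}$, and Lemma 6 completes the proof. ∎

We turn to the upper bounds.

**Proof of Theorem 3(a).** After $d$ mistakes the learner's model equals $P^\star$, since otherwise another mistake could be forced. The returned policy is then optimal.

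Suppose instead that the algorithm stops earlier, with model $\hat P$ and policy $\hat\pi$. Put $\gamma=\epsilon/(2cH^2)$. Except with probability $2de^{-n\gamma}\le\beta$, a true episode contains a misprediction of $\hat P$ with probability at most $\gamma$, under both $\hat\pi$ and $\pi^e$. By coverage and a union bound over steps, this probability is at most $cH\gamma$ under $\pi'$. Runs in $\hat P$ and $P^\star$ agree until the first misprediction, so
$$J(\hat\pi)\le J_{\hat P}(\hat\pi)+H\gamma\le J_{\hat P}(\pi')+H\gamma\le J(\pi')+H\gamma+cH^2\gamma\le J(\pi')+\epsilon. \qquad ∎$$

The last two proofs use the Hellinger distance $D(p,q)=\|\sqrt p-\sqrt q\|_2$. It satisfies $\mathrm{TV}\le D$ and does not increase under marginalization. Write $P^\rho$ for the trajectory law of a policy $\rho$ in a model $P$.

**Lemma 9 (Maximum likelihood; standard).** *Run each of the fixed policies $\rho_1,\dots,\rho_m$ for $n$ independent episodes, and let $\hat P$ maximize the likelihood. With probability at least $1-\beta$,*
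$$\sum_k D^2\big(\hat P^{\rho_k},P^{\star\rho_k}\big)\le\frac{2\ln(|\mathcal P|/\beta)}n .$$

*Proof.* Fix $P$ and let $D_k=D(P^{\rho_k},P^{\star\rho_k})$. The square root of the likelihood ratio of $P$ to $P^\star$ has expectation $\prod_k(1-D_k^2/2)^n\le\exp(-n\sum_kD_k^2/2)$. This ratio is at least $1$ for $\hat P$. Apply Markov's inequality and a union bound over $\mathcal P$. ∎

**Proof of Theorem 2.** Put $A=|\mathcal A|$, $\eta=\epsilon/(2cH)$ and $\delta=\epsilon/(8cH^2A^{w+1})$. Apply Lemma 9 in each round, conditionally on the past. With probability at least $1-\beta$, the model $\hat P$ of every round has $\mathrm{TV}(\hat P^{\rho_h},P^{\star\rho_h})\le\delta$ for all steps $h$ in that round's interval.

Fix such an $h$ and an action $a$. Let $\rho_{h,a}$ follow $\pi^e$ before step $h$, play $a$ at step $h$, and follow $\hat\pi$ afterwards. On every trajectory, the product of its action probabilities is at most $A^w$ times that of $\rho_h$. Hence $\mathrm{TV}(\hat P^{\rho_{h,a}},P^{\star\rho_{h,a}})\le A^w\delta$. Define
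$$F(s,a)=\nu_h^{P^\star}(s)\,Q_h^{P^\star,\hat\pi}(s,a),\qquad \hat F(s,a)=\nu_h^{\hat P}(s)\,Q_h^{\hat P,\hat\pi}(s,a).$$
Costs-to-go lie in $[0,H]$, so $\sum_s|F(s,a)-\hat F(s,a)|\le2HA^w\delta$ for each $a$. Assumption 5, applied in $\hat P$, then gives
$$G_h:=\sum_s\Big(F(s,\hat\pi_h(s))-\min_aF(s,a)\Big)\le\eta+2\sum_{s,a}|F-\hat F|\le\eta+4HA^{w+1}\delta .$$
The summands of $G_h$ are nonnegative. By the performance difference identity (Kakade and Langford, 2002) and coverage,
$$J(\hat\pi)-J(\pi')=\sum_h\mathbb E_{(s,a)\sim d_h^{\pi'}}\Big[Q_h^{P^\star,\hat\pi}(s,\hat\pi_h(s))-Q_h^{P^\star,\hat\pi}(s,a)\Big]\le c\sum_hG_h\le\epsilon. \qquad ∎$$

**Proof of Proposition 4.** Let $\Delta(P,P')=D(P^{\pi^e},P'^{\pi^e})$ and $\delta^2=2\ln(|\mathcal P|/\beta)/K$. Fit $\hat P$ to the logs and set $\mathcal C=\{P\in\mathcal P:\Delta(P,\hat P)\le\delta\}$. Choose $\hat\pi$ to minimize $\max_{P\in\mathcal C}J_P(\pi)$. By Lemma 9, with probability at least $1-\beta$ we have $P^\star\in\mathcal C$, and so $\Delta(P,P^\star)\le2\delta$ for all $P\in\mathcal C$.

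Fix $P\in\mathcal C$ and a step $h$. Under $\pi^e$, the laws of $(s_h,a_h,s_{h+1})$ in $P$ and $P^\star$ are within $2\delta$ in $D$, and so are the laws of $(s_h,a_h)$. The triangle inequality gives
$$\Big(\mathbb E_{\nu_h}D^2\big(P(\cdot|s,a),P^\star(\cdot|s,a)\big)\Big)^{1/2}\le4\delta .$$
Couple the two models until their first disagreement. By Cauchy–Schwarz and coverage,
$$J_P(\pi')-J(\pi')\le H\sum_h\mathbb E_{d_h^{\pi'}}\mathrm{TV}\big(P(\cdot|s,a),P^\star(\cdot|s,a)\big)\le4H^2\sqrt{c^{\pi'}}\,\delta .$$
Finally, $J(\hat\pi)\le\max_{P\in\mathcal C}J_P(\hat\pi)\le\max_{P\in\mathcal C}J_P(\pi')$. ∎

## Appendix B. Algorithms

**Algorithm 1: DAgger with a mistake-bound learner** (after Ross and Bagnell, 2012)

1. For $t=1,\dots,d$:
   - Compute an optimal policy $\hat\pi$ in the online learner's current model.
   - Deploy $\hat\pi$ for $n$ episodes, and draw $n$ fresh logs.
   - If the model predicts every observed transition, return $\hat\pi$.
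   - Otherwise give one mispredicted transition to the online learner.
2. Return an optimal policy of the final model.

**Algorithm 2: Backward system identification**

1. Split $\{0,\dots,H-1\}$ into $\lceil H/w\rceil$ intervals of length at most $w$.
2. For each interval $I$, from last to first:
   - For $h\in I$, let $\rho_h$ follow $\pi^e$ before step $h$, act uniformly from $h$ to the end of $I$, and then follow the rules already chosen.
   - In one round, deploy each $\rho_h$ for $n$ episodes.
   - Fit $\hat P$ to this round's data by maximum likelihood.
   - For $h\in I$ in decreasing order, obtain $\hat\pi_h$ by policy improvement in $\hat P$ with $\eta=\epsilon/(2cH)$.
3. Return $\hat\pi=(\hat\pi_0,\dots,\hat\pi_{H-1})$.
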